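# Unweighted Fractional Batched Set Cover Has Competitive Ratio $H_m-\Theta((2^z-1)/m)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the batched set cover problem of Martínez Mori and Samaranayake, the elements to be covered by $m$ sets arrive in batches. For the unweighted fractional problem in which every batch has VC-dimension at least $z$, they proved a lower bound of $H_{m-2^z+1}$ on the competitive ratio and claimed that it is tight. We show that, for all $z\ge0$ and $m\ge2^z$, the optimal ratio (with no additive term allowed) is $H_m-\Theta((2^z-1)/m)$, with absolute constants. It is never below $H_m-\ln2$, whereas the earlier bound falls to $1$ at $m=2^z$. It strictly exceeds the earlier bound for every $z\ge2$. Our upper bound comes from a deterministic algorithm with ratio $H_m-(2^z-1)/(25m)$ against the fractional optimum. For $z=0$, this shows that the optimal ratio of unweighted fractional online set cover with $m$ sets is exactly $H_m$.

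## 1 Introduction

### 1.1 Background

Consider a ground set $X$ and subsets $S_1,\dots,S_m$ of unit cost. In the *online set cover problem* of Alon et al. [1], elements of $X$ arrive one by one and must be covered by irrevocable purchases. The standard approach maintains a fractional cover and rounds it online. We study the fractional problem.

Buchbinder and Naor [4] give $O(\log m)$-competitive fractional algorithms. With unit costs, multiplicative updates from the starting value $1/m$ give the ratio $1+\ln m$; see [3, Section 2] for a treatment of this algorithm. The classical lower bound is the harmonic number $H_m=\sum_{i\le m}1/i$ [4, 7]. Coester, Tudose and Turoczy [5] recently showed that it persists even when an optimal dual solution is known in advance.

Bhawalkar et al. [2] considered requests consisting of several elements in a capacitated setting. For bipartite allocation, Feng and Niazadeh [6] found the optimal ratio in terms of the number of batches. The work closest to ours is that of Martínez Mori and Samaranayake [7], who introduced the *batched set cover problem* and required each batch to have VC-dimension at least $z$. Their main result is the lower bound $H_{m-2^z+1}$ [7, Lemma 6], together with a claim that it is tight [7, Lemma 7]. If so, sufficiently complex batches would bring the ratio down to a constant.

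### 1.2 Contributions

Let $\rho(m,z)$ be the optimal competitive ratio for the unweighted fractional problem with $m$ sets, when every batch has VC-dimension at least $z$.

**Theorem 1.** *Let $z\ge0$ and $m\ge2^z$ be integers. Then*

1. $\rho(m,z)\ge H_m-\ln2$;
2. $\rho(m,z)\ge H_{m-2^z+1}+\dfrac{2^z}{17m}$ *if $z\ge2$;*
3. $\rho(m,z)\le H_m-\dfrac{2^z-1}{25m}$.

*Moreover,*
$$\frac1{25}\cdot\frac{2^z-1}{m}\;\le\;H_m-\rho(m,z)\;\le\;2\ln2\cdot\frac{2^z-1}{m},\tag{1}$$
*and in particular $\rho(m,0)=H_m$. These statements hold for deterministic and for randomized algorithms, and against both the fractional and the integral offline optimum.*

At $m=2^z$, part 1 raises the lower bound of [7] from $1$ to $\ln m-O(1)$. Hence the tightness claim of [7] fails even up to a constant factor independent of $z$. Part 2 shows that $H_{m-2^z+1}$ is not the exact ratio for any $z\ge2$, however large $m$ is. The argument in [7] supposes that the adversary cannot profit from raising the optimum above one. Both of our constructions profit from doing so.

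Part 3 shows that the restriction does help for every $z\ge1$, and (1) determines the amount up to an absolute factor. For $z=0$, part 3 closes the gap between $H_m$ and $1+\ln m$. Tightness of $H_m$ is also asserted in [7, Lemma 3]. That argument relies on choices that a randomized algorithm makes with nonzero probability, which does not bound its expected cost. We know of no earlier proof.

We do not determine the best constants in (1), or whether $\rho(m,1)=H_{m-1}$.

### 1.3 Organization

Section 2 fixes the model. Section 3 recalls the online lower bound. Section 4 proves parts 1 and 2 of Theorem 1. Section 5 presents the algorithm and completes the proof. Two elementary estimates are proved in the Appendix.

## 2 Preliminaries

We index the sets by $[m]=\{1,\dots,m\}$. The *type* of an element is the nonempty set $C\subseteq[m]$ of indices of the sets containing it. We usually refer to an element by its type. Write $x(C)=\sum_{j\in C}x_j$ and $|x|=x([m])$.

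An *instance* is a nonempty finite sequence of nonempty batches of elements. Its fractional optimum is
$$\mathrm{OPT}=\min\{|x| : x\ge0,\ x(C)\ge1\text{ for every element }C\text{ of the instance}\}\ \ge 1.\tag{LP}$$
An algorithm knows $m$ and $z$ and maintains a coordinatewise nondecreasing vector $x\geq0$. After each batch, it must satisfy $x(C)\ge1$ for all elements revealed so far.

**Definition 1.** A collection $B$ of elements is *shattered* if each of its subsets equals $B\cap S_j$ for some $j$. An instance is *$z$-restricted* if every batch contains $z$ elements that are shattered, that is, has VC-dimension at least $z$.

**Definition 2.** An algorithm is *$c$-competitive* if its final vector satisfies $|x|\le c\cdot\mathrm{OPT}$ on every $z$-restricted instance. The infimum of the achievable $c$ is $\rho(m,z)$.

As in [7], the adversary is oblivious and no additive term is allowed. Replacing the vector of a randomized algorithm by its expectation preserves monotonicity, feasibility and expected cost. So we consider only deterministic algorithms, whose responses the adversary can compute in advance.

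Our upper bound is against (LP), and our lower bounds exhibit integral covers. Thus Theorem 1 holds for either benchmark. The lower bounds also hold when the set system is known in advance, since $X$ may contain sufficiently many elements of every type.

Throughout, we put $H_0=0$ and
$$g=2^z-1,\qquad r=m-g,\qquad \mu=g/m<1.$$
We use the standard fact that $\gamma_n=H_n-\ln n$ decreases to Euler's constant $\gamma=0.5772\ldots$.

## 3 Fractional Online Set Cover

The classical adversary [4, 7] will serve as a subroutine. *Elimination on* a nonempty set $A\subseteq[m]$ starts with $A_{|A|}=A$. For $n=|A|,\dots,1$, it reveals an element of type $A_n$. After the algorithm responds, it obtains $A_{n-1}$ by deleting an index of largest value from $A_n$. The index in $A_1$ is the *survivor*.

**Lemma 1 ([4, 7]).** *Whatever the initial state of the algorithm, $x(A)\ge H_{|A|}$ after elimination on $A$. The survivor covers every element revealed during the elimination.*

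*Proof.* The index deleted from $A_n$ has value at least $1/n$, and values never decrease. The survivor belongs to every $A_n$. ∎

We will split the sets into two halves. The next estimate, proved in the Appendix, bounds the resulting loss.

**Lemma 2.** *For every integer $k\ge1$, we have $H_{\lfloor k/2\rfloor}+H_{\lceil k/2\rceil}\ge2H_k-2\ln2$.*

## 4 Fractional Batched Set Cover

### 4.1 General Case

For $z=0$, singleton batches are allowed. Conversely, any batch can be passed to an online algorithm one element at a time. Hence $\rho(m,0)$ is the optimal online ratio, and Lemma 1 gives $\rho(m,0)\ge H_m$.

### 4.2 Restricted Adversary

Let $z\ge1$. We use the shattered configuration of [7]. Give each index a label that is a subset of $[z]$. Each proper subset is used once, and these $g$ indices form the set $G$. The other $r$ indices have the label $[z]$ and form the set $R$. For $i\in[z]$, let $B_i$ be the set of indices whose label contains $i$.

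In this section, every batch includes $z$ fresh *auxiliary elements* of types $B_1,\dots,B_z$, in addition to the elements we describe. They are shattered, so all our instances are $z$-restricted. They are covered by any collection of sets whose labels have union $[z]$.

Elimination on $R$ now recovers the bound of [7],
$$\rho(m,z)\ge H_r.\tag{2}$$
This construction makes no use of $G$. We can use every set by hiding a pair with complementary labels.

**Lemma 3.** *For $z\ge1$, we have $\rho(m,z)\ge\frac12\left(H_{\lfloor m/2\rfloor}+H_{\lceil m/2\rceil}\right)\ge H_m-\ln2$.*

*Proof.* Take one index of each label, and pair these indices by complementation. Pair the remaining indices, all labeled $[z]$, arbitrarily. This gives $h=\lfloor m/2\rfloor$ disjoint pairs $(a_i,b_i)$, each of which covers the auxiliary elements.

If $m$ is odd, one index $o\in R$ is unpaired. In that case, first reveal the element $\{a_1,\dots,a_h,o\}$. One of its indices receives value at least $1/(h+1)$, and we set that index aside. If it is some $a_i$, we put $o$ in its place. The new pair still covers the auxiliary elements.

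Now let $P_h=[h]$. For $n=h,\dots,1$, reveal a batch containing the elements
$$\{a_i:i\in P_n\}\quad\text{and}\quad\{b_i:i\in P_n\}.$$
After the response, some $i\in P_n$ has $x_{a_i}+x_{b_i}\ge2/n$. Delete it to obtain $P_{n-1}$.

The algorithm pays at least $2H_h$, plus $1/(h+1)$ if $m$ is odd. The pair indexed by $P_1$ covers the whole instance, so the optimum is at most $2$. The second inequality is Lemma 2. ∎

When $2^z$ is small compared with $m$, the bound (2) is stronger than Lemma 3, but it too can be improved. An algorithm with ratio close to $H_r$ can invest very little in $G$, even if $G$ covers all the nonauxiliary elements so far. The adversary can exploit this.

**Lemma 4.** *For $z\ge2$, we have $\rho(m,z)\ge H_r+2^z/(17m)$.*

*Proof.* If $r=1$, then $m=2^z\ge4$, and Lemma 3 gives $\rho(m,z)\ge3/2$, which suffices. Assume $r\ge2$, and fix an $(H_r+\varepsilon)$-competitive algorithm. By (2), $\varepsilon\ge0$.

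Start with $R_r=R$. For $n=r,\dots,1$, reveal the element $R_n\cup G$, and let $\xi_n$ be the value of $x(G)$ after the response. Obtain $R_{n-1}$ by deleting an index of largest value from $R_n$. This value is at least $(1-\xi_n)/n$. Put
$$E_n=\varepsilon+\sum_{i=n+1}^r\frac{\xi_i}{i}.$$
We consider two ways of interrupting this sequence.

*First continuation.* After the response to $R_n\cup G$, run elimination on $R_n$. The survivor covers the whole instance. Adding the values on $G$, on $R\setminus R_n$ and on $R_n$ gives
$$\xi_n+\sum_{i=n+1}^r\frac{1-\xi_i}{i}+H_n\le H_r+\varepsilon .$$
Thus $\xi_n\le E_n$ for every $n$. It follows that $nE_{n-1}=nE_n+\xi_n\le(n+1)E_n$. Since $E_r=\varepsilon$, we get
$$\xi_n\le E_n\le\varepsilon\,\frac{r+1}{n+1}.\tag{3}$$

*Second continuation.* Let $h=\lceil r/2\rceil<r$ and $k=\min\{h,\,2^{z-1}-1\}\ge1$. After the response to $R_k\cup G$, run elimination on $G$, and then on $R\setminus R_h$. The first survivor also covers all the elements $R_n\cup G$, and the second also covers the auxiliary elements. So the optimum is at most $2$.

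At the end, $x(G)\ge H_g$ and $x(R\setminus R_h)\ge H_{\lfloor r/2\rfloor}$. Also,
$$x(R_h)\ge\sum_{i=k+1}^h\frac{1-\xi_i}{i}+1-\xi_k\ge H_h-H_k+1-(E_k-\varepsilon)-E_k .$$
We add these three bounds and use Lemma 2 and $H_g-H_k\ge\ln\frac{g+1}{k+1}\ge\ln2$. This gives
$$2(H_r+\varepsilon)\ge2H_r+1-\ln2-2E_k+\varepsilon .$$
By (3),
$$1-\ln2\le\varepsilon\left(1+2\,\frac{r+1}{k+1}\right).$$
If $k=h$, the factor in parentheses is at most $5$. Otherwise it equals $1+4(r+1)/2^z$. In both cases it is at most $5m/2^z$. Since $(1-\ln2)/5>1/17$, the lemma follows. ∎

## 5 Batched Algorithms

### 5.1 A Dedicated Algorithm

Call a set *live* if it is still a candidate for covering the whole instance alone. Raising only the live sets, uniformly, costs at most $H_m$ as long as one remains. However, that expense may be useless once none remains. The multiplicative updates of [1, 4] charge every expense to dual variables, but their guarantee is only $1+\ln m$.

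We combine the two rules. The sets that are not live share a harmonic budget. While budget remains, we update multiplicatively. When it runs out, we raise only the live sets and postpone the rest of the update. When a live set drops out, the budget grows, and we carry out some of the postponed update.

**Initialization.** The first batch contains $z$ shattered elements, so at least $g$ sets miss one of its elements. Let $G$ consist of any $g$ such indices. Put $\eta=1/25$ and
$$x^0_j=\begin{cases}(1-\eta)/m,&j\in G,\\ 1/m,&j\notin G.\end{cases}$$
The algorithm starts from $x=x^0$ and maintains the following quantities.

- The live indices $L$, initially $[m]\setminus G$. We always write $n=|L|$.
- Their common value $t$, initially $1/m$.
- The level $s$ up to which the multiplicative update has been carried out, initially $1/m$.
- An account $J$ of the spending outside $L$, initially $\mu$.
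- A dual variable $y_C$ for each element, initially $0$. These are used only in the analysis.
- An element $W$ whose update is postponed, and a subset $D\subseteq W$. Both are set in Step 3.

The operation $\mathrm{Settle}(u)$ does nothing if $u=0$. For $u>0$, it performs
$$x_j\leftarrow(1+u)x_j\ \ (j\in D),\qquad s\leftarrow(1+u)s,$$
$$J\leftarrow J+(1-nt)u,\qquad y_W\leftarrow y_W+\ln(1+u).$$

**Algorithm 1.** Process the elements $C$ of each batch in any order, starting in Phase I.

*Phase I.*

- **Step 0.** If $C\cap L=\emptyset$, call $\mathrm{Settle}(t/s-1)$, switch permanently to Phase II, and process $C$ there.
- **Step 1.** For each $j\in L\setminus C$ in turn, perform a *removal*: call $\mathrm{Settle}(\min\{1/n,\ t/s-1\})$, then delete $j$ from $L$ and add $t$ to $J$.
- **Step 2.** While $x(C)<1$ and $J<H_m-H_n$, continuously increase $y_C$ at rate $1$, each $x_j$ with $j\in C$ at rate $x_j$, both $s$ and $t$ at rate $t$, and $J$ at rate $1-nt$.
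- **Step 3.** If $x(C)<1$, increase $t$, keeping $x_j=t$ on $L$, until $x(C)=1$; then set $W=C$ and $D=C\setminus L$.

*Phase II.* While $x(C)<1$, continuously increase $y_C$ at rate $1$ and each $x_j$ with $j\in C$ at rate $x_j$.

The vector $x$ is positive and nondecreasing. Every loop terminates, and each element is covered once it has been processed.

### 5.2 Analysis

Define
$$T=\sum_Cy_C,\qquad \Lambda_j=\sum_{C\ni j}y_C,\qquad w_j=x_j^0e^{\Lambda_j},\qquad \Delta=J+ns-1-\ln(ms).$$
The quantity $\Delta$ tracks the spending for which the dual variables do not account. We need the following estimates, proved in the Appendix.

**Lemma 5.** *Let $\psi_q(u)=u-qu^2-\ln(1+u)$ for $u\ge0$. Then $\psi_q(u)\le0$ if $q\ge1/2$, $\psi_q(u)\le0.002$ if $q\ge2/5$, and $\psi_q(u)\le0.012$ if $q\ge1/3$.*

**Lemma 6.** *The following hold initially, after each removal, and after each execution of Step 2 or Step 3.*

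- **(a)** $x_j=t$ *on* $L$; $\ s\le t\le1/n$; *and* $x([m]\setminus L)+\eta\mu\le J\le H_m-H_n$.
- **(b)** *If $s<t$, then $J=H_m-H_n$, $\ D\cap L=\emptyset$, $\ x(D)\le1-nt$, and $x_j=t$ on $W\setminus D$.*
- **(c)** $T=\ln(ms)$, *and* $w_j\le x_j$ *for all* $j$.
- **(d)** $\Delta\le0$ *if* $n\ge2$, *and* $\Delta\le0.002$ *if* $n=1$.
- **(e)** *If $s<t$, then $ns>1/2$ for $n\ge3$, $\ ns>2/5$ for $n=2$, and $ns>1/3$ for $n=1$.*

*Proof.* We first show that (e) follows from (a), (b) and (d). The function $\ell(q)=q-1-\ln q$ is decreasing on $(0,1]$. If $s<t$, then $J=H_m-H_n$, and the definition of $\Delta$ gives
$$\ell(ns)=\Delta+\gamma_n-\gamma_m\le\Delta+\gamma_n-\gamma .$$
The right side is below $0.158$ for $n\ge3$, below $0.230$ for $n=2$, and below $0.425$ for $n=1$. On the other hand, $\ell(1/2)>0.193$, $\ell(2/5)>0.316$ and $\ell(1/3)>0.431$. This proves (e).

We prove (a)–(d) by induction. They hold initially, since $s=t$, $\Delta=0$ and $x(G)+\eta\mu=\mu\le H_m-H_r$.

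*Step 2.* Here $L\subseteq C$. If the loop runs, then $s=t$ by (b), and this equality persists. During the loop, $nt\le x(C)\le1$. The value outside $L$ grows at rate $x(C)-nt\le1-nt$, so (a) is preserved. The quantities $s$, and $x_j$ and $w_j$ for $j\in C$, all grow at relative rate $1$, so (c) is preserved. Finally, $\Delta$ has derivative $(1-nt)+nt-1=0$.

*Step 3.* If this step runs, then Step 2 ended with $J=H_m-H_n$. The step leaves $J$, $s$, $y$ and $\Delta$ unchanged, and it ends with $nt+x(D)=1$. All four statements follow.

*A removal.* Let $n,s,J$ denote the values before the removal. We have $n\ge2$ because $C\cap L\ne\emptyset$. Let $u=\min\{1/n,\ t/s-1\}$, so that the new level is $s'=(1+u)s\le t$.

The account $J$ grows by
$$(1-nt)u+t\le1/n,$$
with equality if $u=1/n$. The budget $H_m-H_n$ grows by exactly $1/n$. The value outside $L$ grows by $t$ if $u=0$, and otherwise by $u\,x(D)+t\le(1-nt)u+t$. This proves (a).

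For (b), suppose that $s'<t$. Then $u=1/n$, so the account again equals the budget. By (e), $nt>ns'=(n+1)s>1/2$. Therefore the new value of $x(D)$ is at most
$$(1-nt)(1+1/n)=1-nt+1/n-t\le1-(n-1)t .$$
The other assertions of (b) are unaffected.

For (c), suppose that $u>0$. Both $T$ and $\ln(ms)$ grow by $\ln(1+u)$. For $j\in D$, both $x_j$ and $w_j$ are multiplied by $1+u$. For $j\in W\setminus D$, the new values satisfy $w_j\le e^T/m=s'\le t=x_j$. No other $w_j$ changes.

For (d), the change in $\Delta$ is
$$(1-nt)u+t+(n-1)s'-ns-\ln(1+u)=\psi_{ns}(u)+(1-nu)(t-s').$$
The last product vanishes by the choice of $u$. If $u=0$, the change is zero. Otherwise, (e) and Lemma 5 show that it is at most $0$ for $n\ge3$ and at most $0.002$ for $n=2$. This proves (d). ∎

**Lemma 7.** *If Phase II is reached, then at termination*
$$|x|\le T+1.014-\eta\mu\qquad\text{and}\qquad w_j\le\min\{1,x_j\}\ \text{ for all }j .$$

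*Proof.* Consider the settlement in Step 0, with $u=t/s-1$. As in a removal, it preserves (c) and the inequality $x([m]\setminus L)+\eta\mu\le J$. It changes $\Delta$ by
$$(1-nt)u+nsu-\ln(1+u)=\psi_{ns}(u).$$
This is zero if $u=0$, and otherwise at most $0.012$ by (e) and Lemma 5. Afterwards $s=t$ and $\Delta\le0.014$. Hence
$$|x|\le J+ns-\eta\mu=1+T+\Delta-\eta\mu\le T+1.014-\eta\mu,$$
and $w_j\le e^T/m=s\le1$.

In Phase II, $|x|$ grows at rate $x(C)\le1$ while $T$ grows at rate $1$. The ratios $w_j/x_j$ stay fixed, and $w_j$ grows only while $x_j\le x(C)\le1$. So both claims persist. ∎

When $\mathrm{OPT}\ge2$, Lemma 7 will be enough. The next two lemmas handle fractional optima between $1$ and $2$.

**Lemma 8.** *If $x\ne x^0$ at termination, then some revealed element $C$ has $x(C)\le4/3$.*

*Proof.* Consider the last operation that changed $x$. If it was Step 2, Step 3 or a Phase II update, it ended with $x(C)=1$ for the element being processed.

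Otherwise it was a settlement, and $s<t$ held just before it. Only Step 3 can create this inequality, so it held throughout the period since Step 3 last ran. During that period Step 2 made no update, and $t$ was constant.

Let $n_0$ and $s_0$ be the values of $n$ and $s$ at the end of that Step 3, and let $q=n_0t$. At that time $x(W\setminus D)=q$ and $x(D)=1-q$. Since then, only the coordinates in $D$ have changed. They were multiplied by a total factor of at most $t/s_0=q/(n_0s_0)$, which is at most $3q$ by (e). Thus
$$x(W)\le q+3q(1-q)\le4/3 .\qquad∎$$

**Lemma 9.** *Suppose that Phase II is reached and that $x\ne x^0$ at termination. Let $x^*$ be optimal for (LP), and let $v=|x^*|$. Then*
$$\sum_jx_j^*(1-w_j)\ge\tfrac23\max\{0,\,2-v\}.$$

*Proof.* All terms are nonnegative by Lemma 7, so we may assume that $\delta=v-1<1$. Since Phase II was reached, every set misses some revealed element. Hence $v-x_j^*\ge1$, that is, $x_j^*\le\delta$ for all $j$.

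By Lemmas 7 and 8, some revealed element $C$ has $w(C)\le4/3$. If $\delta\le1/2$, then
$$\sum_{j\in C}x_j^*(1-w_j)\ge1-\tfrac43\delta\ge\tfrac23(1-\delta).$$

Now let $\delta>1/2$. Since $x^*(C)\ge1>\delta$, the set $C$ has at least two indices. Let $a,b\in C$ have the largest and second largest values of $w$, respectively. Then
$$\begin{aligned}\sum_{j\in C}x_j^*(1-w_j)&\ge x_a^*(1-w_a)+(1-x_a^*)(1-w_b)\\&\ge\delta(1-w_a)+(1-\delta)(1-w_b)\\&\ge(1-\delta)(2-w_a-w_b)\ \ge\ \tfrac23(1-\delta).\end{aligned}$$
The second line uses $x_a^*\le\delta$ and $w_a\ge w_b$. Since $1-\delta=2-v$, the lemma follows. ∎

**Lemma 10.** *Algorithm 1 is $(H_m-\eta\mu)$-competitive on $z$-restricted instances.*

*Proof.* If Phase II is never reached, then (a) gives
$$|x|\le H_m-H_n-\eta\mu+nt\le H_m-\eta\mu .$$
If $x=x^0$ at termination, then $|x|=1-\eta\mu\le H_m-\eta\mu$. Both cases are settled, since $\mathrm{OPT}\ge1$.

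In the remaining case, let $x^*$ and $v$ be as in Lemma 9. For every $j$,
$$\Lambda_j=\ln\frac{w_j}{x_j^0}\le\ln\frac{m}{1-\eta}-(1-w_j).$$
Feasibility of $x^*$ and Lemma 9 give
$$T\le\sum_Cy_C\,x^*(C)=\sum_jx_j^*\Lambda_j\le v\ln\frac m{1-\eta}-\tfrac23\max\{0,2-v\}.$$
We combine this with Lemma 7, using $v\ge1$, $\mu<1$ and $H_m-\ln\frac{m}{1-\eta}\ge\gamma-\ln\frac{25}{24}>0.536$. This yields
$$v(H_m-\eta\mu)-|x|\ \ge\ 0.536\,v-0.04\,(v-1)+\tfrac23\max\{0,2-v\}-1.014 .$$
The right side decreases on $[1,2]$ and increases on $[2,\infty)$. Its value at $v=2$ is $0.018>0$. ∎

*Proof of Theorem 1.* Part 1 follows from Lemma 1 for $z=0$ and from Lemma 3 for $z\ge1$. Part 2 is Lemma 4. Part 3, which is also the left inequality of (1), is Lemma 10.

It remains to prove the right inequality of (1). If $\mu\ge1/2$, part 1 gives $H_m-\rho(m,z)\le\ln2\le2\mu\ln2$. If $\mu\le1/2$, we use (2), which also holds for $z=0$ by Section 4.1. By convexity of $-\ln(1-\mu)$,
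$$H_m-\rho(m,z)\le H_m-H_r\le-\ln(1-\mu)\le2\mu\ln2 .\qquad∎$$

## Appendix

### Proof of Lemma 2

Let $h=\lceil k/2\rceil$. We have
$$2H_k-H_{\lfloor k/2\rfloor}-H_h=2(H_{2h}-H_h).$$
This is immediate for $k=2h$. For $k=2h-1$, it follows from $2H_k=2H_{2h}-1/h$ and $H_{h-1}=H_h-1/h$. Finally, $H_{2h}-H_h\le\int_h^{2h}du/u=\ln2$. ∎

### Proof of Lemma 5

The function $\psi_q(u)$ is nonincreasing in $q$. It satisfies $\psi_q(0)=0$ and
$$\psi_q'(u)=u\left(\frac1{1+u}-2q\right).$$
For $q\ge1/2$, the derivative is nonpositive, so $\psi_q\le0$. For $0<q<1/2$, the maximum is attained at $u=1/(2q)-1$. The two remaining bounds follow from
$$\psi_{2/5}(1/4)=\tfrac9{40}-\ln\tfrac54<0.002,\qquad \psi_{1/3}(1/2)=\tfrac5{12}-\ln\tfrac32<0.012 .\qquad∎$$
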